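# Proper Agnostic Learning of Gapped Injective PEPS in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time proper agnostic learner for a class of tensor networks on lattices of any fixed dimension. The class consists of injective projected entangled pair states (PEPS) whose tensors have bounded condition number and whose parent Hamiltonian has a constant gap on every box. From copies of an arbitrary $n$-qudit state $\rho$, the algorithm finds a PEPS whose fidelity with $\rho$ is within $\varepsilon$ of the best in the class. The output has the prescribed lattice and bond dimension, while its condition number and gap may be worse by constant factors. When all parameters other than $n$ are fixed, the algorithm uses $O(n^2)$ copies and time polynomial in $n$.

We first list-decode the tensors of a near-optimal state from single-site measurements, with total squared error independent of $n$. We then show that, at this distance, the fidelity is approximately a Gaussian factor times a function of boundedly many linear combinations of the tensor entries. The search thereby reduces to convex programs. The method also applies to bounded-degree graphs that are not known in advance, provided the gap has an efficient test that tolerates small perturbations.

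## 1 Introduction

Tensor networks describe many-body states with a number of parameters proportional to the number of particles. In two or more dimensions, the standard ansatz is the projected entangled pair state. A state prepared in a laboratory is never exactly a PEPS, and it may be far from every PEPS. It is therefore natural to ask for the best PEPS description of an unknown state $\rho$, given only copies of it.

Call $\langle\psi|\rho|\psi\rangle$ the *score* of $\psi$. An agnostic learner must nearly match the best score in a class of comparators, whatever $\rho$ is. A proper learner must do so with a network of the prescribed shape and bond dimension. Cedillo Vayson de Pradenne and Cotler [CC26] gave such learners for open chains and bounded-degree trees, building on [B+25], and raised the problem of networks with cycles. Their method sweeps through the system while storing everything that crosses a cut, as does the improper learner for general graphs in [CMS26]. On a square lattice with $n$ sites, this takes $2^{\Omega(\sqrt n)}$ numbers. Moreover, contracting a general PEPS is already #P-hard [SWVC07].

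We remove the dependence on the size of a cut under two standard hypotheses on the comparators: injectivity, and a gap of the parent Hamiltonian on every box. For fixed local parameters and accuracy, our algorithm runs in time polynomial in $n$ and returns a PEPS $\widehat\psi$ of the chosen bond dimension with
$$
\langle\widehat\psi|\rho|\widehat\psi\rangle\ \ge\ \mathsf{OPT}(\rho)-\varepsilon .
$$
The comparators need not be translation invariant, and the optimum need not be close to one.

The first difficulty is that the marginals of $\rho$ can be unrelated to those of a state with score $0.1$. However, if every site of $\rho$ is measured, a constant fraction of the outcomes is consistent with that state. The gap bounds the covariance of local statistics on this fraction. List-decodable mean estimation then recovers the marginals with total squared error $O(1)$, summed over the whole system. Injectivity converts them into a reference network with error of the same order.

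This reference need not have a good score, and the remaining search ranges over a ball of constant radius in $\Theta(n)$ dimensions. We show that states in this ball, with no large change at any one site, behave like bosonic coherent states over the reference. The creation operators come from the light cones of the detectability lemma. After a weak filter, $\rho$ contains only boundedly many of these bosons, so only boundedly many modes are appreciably occupied. Displacing any other mode changes the score by a Gaussian factor that does not depend on $\rho$. We enumerate the amplitudes of the occupied modes and optimize the Gaussian factor by convex programming.

Neither step uses the geometry of the lattice. Geometry enters only when we check that a candidate is gapped, which allows its score to be measured. As a result, the algorithm can also find the graph.

The pattern of a coarse cover followed by a low-dimensional search comes from the product-state learner of [B+25]. Preserving all comparator scores, rather than $\rho$ itself, is the viewpoint of [CC26]. Appendix A describes these debts and others.

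## 2 Results

### 2.1 Problem formulation and main result

A *network* $\mathbf A$ on $(\mathbb C^d)^{\otimes n}$ consists of a simple graph $G=([n],E)$ without isolated vertices, bond dimensions $D_e\ge2$, and nonzero linear maps
$$
A_x:\mathcal K_x\to\mathbb C^d,\qquad \mathcal K_x:=\bigotimes_{e\ni x}\mathbb C^{D_e}.
$$
It is *$\kappa$-injective* if $\|A_xv\|\ge\kappa\|A_x\|\|v\|$ for all $x$ and $v$, where $\kappa>0$. Its state $\psi(\mathbf A)$ is the normalization of
$$
\Big(\bigotimes_xA_x\Big)\bigotimes_e\omega_e,\qquad \omega_e:=D_e^{-1/2}\sum_i|ii\rangle .
$$

For $e=\{x,y\}$, let $J_e$ be the isometry from the other legs at $x$ and $y$ into $\mathcal K_x\otimes\mathcal K_y$ that inserts $\omega_e$. The *parent term* $h_e$ projects onto the orthogonal complement of the range of $(A_x\otimes A_y)J_e$. The parent Hamiltonian is $H:=\sum_eh_e$. We write $\operatorname{gap}$ for the smallest nonzero eigenvalue.

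Let $\Lambda$ be the $k$-dimensional grid or torus of side $L\ge3$, with $n=L^k$. A *box* is a product of intervals. On the torus, an interval is an arc or the whole cycle. For a box $\Lambda'$, let $H_{\Lambda'}$ be the sum of the terms inside it. Define $\mathsf{PEPS}_D(\kappa,\gamma)$ to be the set of states of $\kappa$-injective networks on $\Lambda$ with all bond dimensions equal to $D$ and
$$
\operatorname{gap}(H_{\Lambda'})\ge\gamma\quad\text{for every box $\Lambda'$ containing an edge.}
$$

**Theorem 2.1 (Proper agnostic learning of gapped injective PEPS).** *Fix $k\ge1$, $D\ge2$, $d\ge D^{2k}$, $\kappa,\gamma\in(0,1]$, and $\varepsilon\in(0,1/4)$. There is a quantum algorithm that takes $\delta\in(0,1/4)$ and copies of any density operator $\rho$ on $\Lambda$. It outputs the tensors of a state $\widehat\psi\in\mathsf{PEPS}_D(\kappa',\gamma/2)$, where $\kappa'>0$ depends only on $d$ and $\kappa$. With probability at least $1-\delta$,*
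$$
\langle\widehat\psi|\rho|\widehat\psi\rangle\ \ge\sup_{\psi\in\mathsf{PEPS}_D(\kappa,\gamma)}\langle\psi|\rho|\psi\rangle-\varepsilon .
$$
*It uses $O(n^2\log^2(1/\delta))$ copies and time $n^{F}\operatorname{polylog}(1/\delta)$. The implied constants and $F$ depend only on the fixed parameters.*

Running times count one- and two-qudit gates and real arithmetic operations, with exact spectral decompositions allowed. PEPS that become injective after sites are grouped into blocks of fixed size are covered on the coarse lattice, and the output is then proper for that lattice.

### 2.2 From noisy copies to a reference network

For a tuple $z=(z_x)$ of $d\times d$ matrices, let $\mathbf A^z$ be the network with tensors $(I+z_x)A_x$. Put
$$
\|z\|_2^2:=\sum_x\|z_x\|_{\mathrm F}^2,\qquad \|z\|_\infty:=\max_x\|z_x\|_{\mathrm F}.
$$

Suppose a comparator has score at least $\varepsilon/2$. Appendices C and D construct a polynomial-size list of networks. For some $\mathbf B$ in the list, the comparator equals $\psi(\mathbf B^{z^\star})$, where $z^\star$ lies in the convex set
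$$
\mathcal Z:=\{z:\ \|z\|_2\le R,\ \|z\|_\infty\le\eta\}.\tag{2.1}
$$
The constant $\eta$ can be as small as we wish, because only boundedly many estimates have a large error and we can try all corrections of them. The radius $R$ depends on neither $n$ nor $\eta$.

### 2.3 A finite relevant subspace of parameters

Write $\psi_z:=\psi(\mathbf B^z)$. Appendix E constructs sums of local operators $a^\dagger(w)$, linear in $w$, whose adjoints annihilate $\psi_0$. For a subnormalized state $\sigma$, define
$$
f(z):=\langle\psi_z|\sigma|\psi_z\rangle^{1/2},\qquad g(w):=\|a^\dagger(w)\psi_0\|^2,\qquad \Gamma(w):=\operatorname{tr}\big(\sigma\,a^\dagger(w)a(w)\big).\tag{2.2}
$$
If the gap is bounded below throughout $\mathcal Z$, Theorem E.2 gives, for all $z,z'\in\mathcal Z$,
$$
\big|e^{g(z')/2}f(z')-e^{g(z)/2}f(z)\big|\le C\sqrt{\Gamma(z'-z)}+\xi .
$$
The error $\xi$ can be made arbitrarily small, independently of $n$.

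The trace of the quadratic form $\Gamma$ is controlled by the energy of $\sigma$. We filter $\rho$ so that this energy is bounded while the scores of all $\psi_z$ barely change. Then $\Gamma$ has boundedly many large eigenvalues. Once the projection of $z$ onto their eigenspace is fixed, it remains only to minimize the convex quadratic $g$.

### 2.4 Proper agnostic learning on arbitrary graphs

The score of a gapped candidate can be measured by repeatedly testing its parent terms. For a gapless candidate, the same procedure may overestimate the score. We therefore need a way to reject gapless candidates.

**Definition 2.2.** A *$\gamma$-gap test* $\mathsf T$ is a deterministic polynomial-time algorithm that reads the graph, bond dimensions, and parent terms of an injective network, and accepts only if $\operatorname{gap}(H)\ge\gamma$. Let $\mathcal C(\mathsf T,\kappa,r)$ be the set of states $\psi(\mathbf A)$ such that $\mathbf A$ is $\kappa$-injective and $\mathsf T$ accepts $\mathbf A^z$ whenever $\|z\|_\infty\le r$.

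A test may also restrict the graph and bond dimensions, which is how properness is enforced.

**Theorem 2.3 (Learning from a gap test).** *Fix $d\ge2$, constants $\kappa,\gamma\in(0,1]$ and $r,\varepsilon\in(0,1/4)$, and a $\gamma$-gap test $\mathsf T$. Suppose one accepted $\kappa$-injective network $\mathbf A_0$ is given. From copies of any $\rho$, Algorithm 1 outputs an accepted $\kappa'$-injective network. With probability at least $1-\delta$, its score is at least*
$$
\sup_{\psi\in\mathcal C(\mathsf T,\kappa,r)}\langle\psi|\rho|\psi\rangle-\varepsilon .
$$
*The constant $\kappa'$ and the resource bounds are as in Theorem 2.1, with $F$ depending also on $\mathsf T$. The graph of the best comparator is not supplied.*

> **Algorithm 1: Proper agnostic learning from a gap test**
>
> 1. List-decode the one-site marginals and connected two-site correlations, obtaining $O(1)$ data sets.
> 2. For each data set, apply its filter to $O(n^2)$ copies and measure every site. Also measure $O(n)$ unfiltered copies.
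> 3. For each data set and each correction of boundedly many entries, reconstruct a reference network $\mathbf B$.
> 4. For each $\mathbf B$, estimate $g$ and $\Gamma$ from the stored outcomes. Solve the convex programs (F.2) to obtain candidates $\mathbf B^z$.
> 5. Keep the candidates that are $\kappa'$-injective and accepted by $\mathsf T$.
> 6. Repeat steps 1–5 $O(\log(1/\delta))$ times, add $\mathbf A_0$, and select a candidate by quantum threshold search.

On a lattice, it suffices to test the gap on boxes of one constant size. This gives Theorem 2.1. Two other tests give results for unknown geometry.

**Corollary 2.4 (Unknown geometry).** *The score guarantee and resource bounds of Theorem 2.1 also hold for the following classes.*

1. *The union of $\mathsf{PEPS}_D(\kappa,\gamma)$ over all placements of the qudits on $\Lambda$. The output is a placement and a state of $\mathsf{PEPS}_D(\kappa',\gamma/2)$ on it.*
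2. *For fixed $d\ge4$ and $D\ge2$, the states of all $\kappa$-injective networks on all graphs, with $D_e\le D$ and $\kappa=1-1/(100\lfloor\log_2d\rfloor)$. The output is a $\kappa'$-injective network with $D_e\le D$ and gap at least $1/2$.*

For $d\ge8$, the second class includes networks on expanders, where every balanced cut has $\Omega(n)$ edges.

## 3 Discussion

For injective networks with a robustly testable gap, neither cycles nor large cuts prevent proper agnostic learning. The algorithm contracts only patches of constant size. Every global quantity it needs comes from the copies of $\rho$.

Only the final selection measures several copies jointly. One can instead estimate each candidate's score separately, at a cost of $n^F\operatorname{polylog}(1/\delta)$ copies. Each copy then undergoes a bounded number of layers of one- and two-site measurements. For our classes, this addresses the question in [CC26] about local measurements on individual copies.

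The result has three limitations. The exponent $F$ grows very quickly with the fixed parameters, so the algorithm is not practical as stated. The graph and bond constraints are met exactly, but the injectivity and gap constants are relaxed. Finally, noninjective networks, including the usual topologically ordered PEPS, are not covered. The theorems of [CC26] need neither injectivity nor a gap, so ours do not contain them. We have not shown that either hypothesis is necessary.

Appendices C and E rely on frustration-freeness and the gap, rather than on invertibility of the tensors. A stable reconstruction theorem for topological PEPS is therefore a natural next step.

# Appendices

## A Related work

Proper agnostic learning of product states and improper agnostic learning of matrix product states are due to [B+25]. A fixed-parameter algorithm for product states appears in [BHN26]. The closest results to ours are the proper learners for chains and trees [CC26] and the improper learner for known graphs [CMS26]. Neither gives polynomial time on a square lattice. In the realizable setting, tomography through parent Hamiltonians goes back to [C+10], shallow-circuit states on lattices are learned in [LL25], and unknown trees are learned in [Coh26].

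Robust statistics was applied to agnostic tomography of product mixed states in [ADKL25]. We use list-decodable mean estimation [CSV17, DKK20] because the comparator may account for a small minority of the outcomes. Lemma C.2 is related to the mixing bounds for measured ground states in [BGL22]. Lemma D.1 is a quantitative version of gauge uniqueness for injective PEPS [M+18], whose parent Hamiltonians were studied in [PVWC08].

The bosonic picture of small fluctuations underlies quantum central limit theorems [GVV89] and local asymptotic normality [GK06]. Quasi-local creation operators in gapped systems appear in [H+13]. Our contribution here is Theorem E.2. It holds uniformly over a set of dimension $\Theta(n)$, against an arbitrary state, and on any bounded-degree graph. Its operators are computable from bounded patches of the network. The gap tests of Appendix G are variants of known finite-size criteria [Kna88, Lem20].

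## B Parent Hamiltonians

Unmarked norms are Euclidean or operator norms. Injectivity implies $\prod_{e\ni x}D_e\le d$, so all degrees are at most $\Delta:=\lfloor\log_2d\rfloor$.

The letter $C$ denotes a computable constant that depends only on $d,\kappa,\gamma,r,\varepsilon$ and may change from line to line. A subscript indicates one further dependence. None of these constants depends on $n$ or $\eta$.

For $E'\subseteq E$, put $H_{E'}:=\sum_{e\in E'}h_e$. A superscript $z$ refers to the deformed network. Two networks are *equivalent* if they have the same graph, bond dimensions, and parent terms.

**Lemma B.1.** *Let $\mathbf A$ be $\kappa$-injective, and let $\psi_x,\psi_{xy}$ be the marginals of $\psi=\psi(\mathbf A)$.*

1. *$\ker H=\mathbb C\psi$.*
2. *The nonzero eigenvalues of $\psi_x$ and $\psi_{xy}$ are at least $\lambda:=\kappa^{4\Delta+4}/d^2$. For an edge, $h_{xy}$ projects onto $\ker\psi_{xy}$. With $D_{xy}:=1$ for nonedges,*
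$$
D_{xy}^2\operatorname{rank}\psi_{xy}=\operatorname{rank}\psi_x\cdot\operatorname{rank}\psi_y .
$$
3. *If every $\|z_x\|\le1/2$, then $\|h^z_{xy}-h_{xy}\|\le2(\|z_x\|+\|z_y\|)$ and $\dim\ker H^z_{E'}=\dim\ker H_{E'}$.*

*Proof.* (1) A vector in $\ker H$ lies in the range of $\bigotimes_xA_x$. Its preimage contains the factor $\omega_e$ on every edge, so it is proportional to $\bigotimes_e\omega_e$.

(2) Normalize $\|A_x\|=1$. Let $U$ consist of one or two sites, and let $N$ be its set of outside neighbors, so $|N|\le2\Delta$. Apply only the tensors outside $U\cup N$ to $\bigotimes_e\omega_e$, and call the result $\chi$.

No edge meeting $U$ has been touched. The marginal of $\chi$ on $U$ is therefore $\|\chi\|^2\Pi/\operatorname{rank}\Pi$, where $\Pi=J_eJ_e^\dagger$ if $U=e$ is an edge and $\Pi=I$ otherwise. After the tensors on $N$ are applied, the marginal lies between $\kappa^{4\Delta}$ and $1$ times this operator. Applying the tensors on $U$ gives the stated supports and ranks, and costs at most another factor $\kappa^4$. The final vector has norm at most $\|\chi\|$, and $\operatorname{rank}\Pi\le d^2$.

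(3) The kernel of $h_{xy}^z$ is the image of $\ker h_{xy}$ under $(I+z_x)\otimes(I+z_y)$. This map is invertible and within $2(\|z_x\|+\|z_y\|)$ of the identity. The first claim follows because projectors of equal rank satisfy $\|P-P'\|=\|(I-P')P\|$. The second holds because $\ker H^z_{E'}$ is the image of $\ker H_{E'}$ under $\bigotimes_x(I+z_x)$. ∎

A *local sum of range $\ell$* is an expression $X=\sum_xX_x$, with $X_x$ supported within distance $\ell$ of $x$. Its *size* is $|X|:=(\sum_x\|X_x\|^2)^{1/2}$.

**Lemma B.2.** *Suppose $\operatorname{gap}(H)\ge\gamma$, and put $Q:=I-|\psi\rangle\langle\psi|$. Every local sum of range $\ell$ satisfies $\|QX\psi\|\le C_\ell|X|$.*

*Proof.* We have $\gamma\|QX\psi\|^2\le\sum_e\|h_eX\psi\|^2$. The vector $h_eX_x\psi$ vanishes unless $e$ meets the support of $X_x$. Each edge meets at most $C_\ell$ supports, and each support meets at most $C_\ell$ edges. Apply Cauchy–Schwarz. ∎

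Split the edges into $2\Delta$ matchings, and let $\mathrm{DL}$ be the product of all $I-h_e$, taken one matching at a time. Each term fails to commute with at most $2\Delta$ others. When $\operatorname{gap}(H)\ge\gamma$, the detectability lemma [AALV09, AAV16] states that $\|\mathrm{DL}\,Q\|\le q$, where $q:=(1+\gamma/(2\Delta)^2)^{-1/2}$. Both $\mathrm{DL}$ and its adjoint fix $\psi$, so
$$
\big\|\mathrm{DL}^m-|\psi\rangle\langle\psi|\big\|\le q^m .\tag{B.1}
$$

## C List Decoding of Marginals

In Appendices C and D, $\mathbf A$ is $\kappa$-injective, its gap is at least $\gamma$, and $\psi=\psi(\mathbf A)$ has score at least $\varepsilon/2$.

Fix an informationally complete measurement $(M_i)$ on one qudit. Measuring every site produces a *record* $s=(s_x)$. Let $\mu$ and $\mu_\rho$ be its laws under $\psi$ and $\rho$. An operator $O$ on $b$ sites has an unbiased estimator that depends only on those sites and is bounded by $C^b\|O\|$.

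We use the following weak form of list-decodable mean estimation.

**Theorem C.1 ([CSV17]; see also [DKK20]).** *For each $\alpha\in(0,1/2)$, there are a constant $c_\alpha$ and a polynomial-time algorithm with the following guarantee. Let $\pi$ be a distribution on $\mathbb R^N$ with covariance at most $VI$, and let $\pi'$ be arbitrary. Given $V$ and $c_\alpha N$ independent samples from $\alpha\pi+(1-\alpha)\pi'$, the algorithm outputs at most $c_\alpha$ vectors. With probability at least $0.9$, one is within $c_\alpha\sqrt V$ of the mean of $\pi$.*

**Lemma C.2.** *Let $u$ be a real function of the record. For each edge $e$, let $u_e$ be a real function that does not depend on the two outcomes at $e$. Then*
$$
\gamma\operatorname{Var}_\mu(u)\le\sum_e\mathbb E_\mu(u-u_e)^2 .
$$

*Proof.* Let $Y:=\sum_i\sqrt{M_i}\otimes|i\rangle$ be the measurement isometry. Put
$$
\psi':=Y^{\otimes n}\psi,\qquad h'_e:=I-Y^{\otimes2}(I-h_e)(Y^\dagger)^{\otimes2}.
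$$
The one-site projectors $YY^\dagger$ commute with every $h'_e$. On their common range, $\sum_eh'_e$ is unitarily equivalent to $H$. In every other joint eigenspace, some $h'_e$ equals the identity. Thus $\sum_eh'_e$ has unique ground state $\psi'$ and gap at least $\gamma$.

Regard $u$ and $u_e$ as diagonal operators on the outcome registers. Since $h'_eu_e\psi'=u_eh'_e\psi'=0$,
$$
\gamma\operatorname{Var}_\mu(u)\le\sum_e\|h'_eu\psi'\|^2\le\sum_e\|(u-u_e)\psi'\|^2 .\qquad∎
$$

Call a vector $\Phi(s)$ of statistics *$b$-local* if each coordinate is bounded by $b$ and depends on at most $b$ sites, and each site affects at most $b$ coordinates. Apply Lemma C.2 to $u=\langle v,\Phi\rangle$, obtaining $u_e$ by dropping the coordinates that depend on $e$. This gives
$$
\operatorname{Cov}_\mu(\Phi)\preceq C_bI .\tag{C.1}
$$

**Lemma C.3.** *Suppose $\Phi(s)\in\mathbb R^N$ is efficiently computable and $\operatorname{Cov}_\mu(\Phi)\preceq VI$. From $CN$ records of $\rho$, one can compute at most $C$ vectors such that, with probability at least $0.9$, one is within $C\sqrt V$ of $\mathbb E_\mu\Phi$.*

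*Proof.* Measurement does not decrease fidelity. Together with Cauchy–Schwarz, this gives
$$
\frac\varepsilon2\le\Big(\sum_s\sqrt{\mu(s)\mu_\rho(s)}\Big)^2\le2\sum_s\min\{\mu(s),\mu_\rho(s)\}.
$$
Let $\pi$ be the normalization of $\min\{\mu,\mu_\rho\}$, and put $\alpha=\varepsilon/4$. Then $\alpha\pi\le\mu_\rho$, so $\pi$ is a mixture component of $\mu_\rho$ with weight $\alpha$. Also $\alpha\pi\le\mu$, so every unit vector $v$ satisfies
$$
\mathbb E_\pi\langle v,\Phi-\mathbb E_\mu\Phi\rangle^2\le V/\alpha .
$$
Hence $\operatorname{Cov}_\pi(\Phi)\preceq(V/\alpha)I$ and $\|\mathbb E_\pi\Phi-\mathbb E_\mu\Phi\|\le\sqrt{V/\alpha}$. Apply Theorem C.1. ∎

A *data set* contains a Hermitian estimate of each $\psi_x$ and of each connected correlation $\psi_{xy}-\psi_x\otimes\psi_y$, for all pairs $x<y$. Denote their Frobenius errors by $\epsilon_x$ and $\epsilon_{xy}$.

**Proposition C.4.** *From $O(n^2)$ records, one can compute at most $C$ data sets in polynomial time. With probability at least $0.8$, one is accurate in the sense that*
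$$
\sum_x\epsilon_x^2+\sum_{x<y}\epsilon_{xy}^2\le C .\tag{C.2}
$$

*Proof.* First apply Lemma C.3 and (C.1) to the indicators $\mathbf 1[s_x=i]$. One output $\widetilde\mu$ is within $C$ of the vector of probabilities $\mu_{xi}$. Clip its entries to $[0,1]$, and put $Z_{xi}:=\mathbf 1[s_x=i]-\widetilde\mu_{xi}$. Bounding the variance and the mean separately gives
$$
\mathbb E_\mu\langle v,Z\rangle^2\le C\|v\|^2 .\tag{C.3}
$$

We claim that $(Z_{xi}Z_{yj})_{x<y}$ has covariance at most $CI$. Let $u=\sum_{x<y,i,j}c_{xi,yj}Z_{xi}Z_{yj}$. Extend $c$ symmetrically and put $L_{xi}:=\sum_{y\ne x,j}c_{xi,yj}Z_{yj}$. For $e=\{x,y\}$, let $u_e$ contain the terms involving neither endpoint. Then
$$
u-u_e=\sum_iZ_{xi}L_{xi}+\sum_jZ_{yj}L_{yj}-\sum_{i,j}c_{xi,yj}Z_{xi}Z_{yj}.
$$
Using $|Z_{xi}|\le1$, (C.3), and the degree bound, we obtain $\sum_e\mathbb E_\mu(u-u_e)^2\le C\|c\|^2$. Lemma C.2 proves the claim.

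Now apply Lemma C.3 to these products, for every output of the first call, using fresh records. Their means are
$$
\operatorname{tr}\big[(M_i\otimes M_j)(\psi_{xy}-\psi_x\otimes\psi_y)\big]+(\mu_{xi}-\widetilde\mu_{xi})(\mu_{yj}-\widetilde\mu_{yj}).
$$
The array of second terms has Euclidean norm at most $C$. Inverting the measurement by a fixed linear map gives (C.2). ∎

## D Reconstruction of the Tensors

**Lemma D.1.** *There are $c,C',\kappa'>0$, depending only on $d$ and $\kappa$, with $\kappa'\le\kappa$ and the following property. Suppose we know the graph and bond dimensions of $\mathbf A$, and operators $\widetilde h_e$ with $\delta_e:=\|\widetilde h_e-h_e\|\le c$. For $\nu\in(0,c]$, we can compute a $2\kappa'$-injective network $\mathbf B$ in time $n\nu^{-O(d^2)}$. Some deformation $\mathbf B^{z^\star}$ is equivalent to $\mathbf A$ and satisfies*
$$
\|z_x^\star\|_{\mathrm F}\le C'\sum_{e\ni x}(\delta_e+\nu).
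$$

*Proof.* Normalize $\|A_x\|=1$. In this proof, implied constants depend only on $d$ and $\kappa$. A superscript $+$ denotes the pseudoinverse.

*Fitting an edge.* Fix $e=\{x,y\}$ and put $\tau=\delta_e+\nu$. Search a $\nu$-net of pairs of tensors $(X,Y)$ with singular values in $[\kappa,1]$. Choose the pair whose parent term is closest to $\widetilde h_e$. By Lemma B.1(3), some pair in the net has a term within $O(\nu)$ of $h_e$. The chosen term is therefore within $O(\tau)$ of $h_e$. Hence, for some operator $Z$ on the other legs,
$$
(X\otimes Y)J_e=(A_x\otimes A_y)J_eZ+O(\tau).\tag{D.1}
$$

Apply $(I-A_xA_x^+)\otimes Y^+$ to (D.1). For any $N$, the norm $\|(N\otimes I)J_e\|_{\mathrm F}$ is a fixed positive multiple of $\|N\|_{\mathrm F}$. Thus $X=A_xA_x^+X+O(\tau)$. Likewise, $Y=A_yA_y^+Y+O(\tau)$.

Expand in matrix units $P_\alpha,Q_\beta$ on the other legs:
$$
A_x^+X=\sum_\alpha X_\alpha\otimes P_\alpha,\qquad A_y^+Y=\sum_\beta Y_\beta\otimes Q_\beta,\qquad Z=\sum_{\alpha,\beta}Z_{\alpha\beta}P_\alpha\otimes Q_\beta .
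$$
Applying $A_x^+\otimes A_y^+$ to (D.1) and comparing coefficients gives
$$
X_\alpha Y_\beta^{T}=Z_{\alpha\beta}I+O(\tau)\quad\text{for all }\alpha,\beta .\tag{D.2}
$$

By (D.1), $\|Z\|\ge\kappa^2-O(\tau)$. Some coefficient $Z_{\alpha_0\beta_0}$ is therefore bounded away from zero. For small $c$, the matrix $S:=X_{\alpha_0}$ and its inverse are then bounded. Equation (D.2) with $\alpha=\alpha_0$ shows that each $Y_\beta$ is within $O(\tau)$ of a multiple of $S^{-T}$. Taking $\beta=\beta_0$ shows that each $X_\alpha$ is within $O(\tau)$ of a multiple of $S$. Consequently,
$$
X=A_x(S\otimes P)+O(\tau),\qquad Y=A_y(S^{-T}\otimes P')+O(\tau).
$$
The operators $P,P'$ and their inverses are bounded, since $X$ and $Y$ have singular values in $[\kappa,1]$.

*Fitting a vertex.* For every edge, absorb $S$ and $S^{-T}$ into the tensors at its two ends. Since $(S\otimes S^{-T})\omega_e=\omega_e$, the resulting tensors $\widetilde A_x$ form a network equivalent to $\mathbf A$. Their singular values are bounded above and below by positive constants. Put $\tau_x:=\sum_{e\ni x}(\delta_e+\nu)$. The tensor $X^{(e)}$ fitted at $x$ from edge $e$ satisfies
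$$
X^{(e)}=\widetilde A_x(I_e\otimes P_e)+O(\tau_x),
$$
with $P_e$ and $P_e^{-1}$ bounded.

Let $\mathcal L_e$ be the known linear space of maps $X^{(e)}(I_e\otimes N)$, where $N$ is arbitrary. Choose $B_x$ of unit Frobenius norm to minimize $\sum_{e\ni x}\operatorname{dist}_{\mathrm F}(B_x,\mathcal L_e)^2$. This is an eigenvector computation. The normalization of $\widetilde A_x$ achieves $O(\tau_x^2)$, so
$$
B_x=\widetilde A_x(I_e\otimes N_e)+O(\tau_x)\quad\text{for every }e\ni x,
$$
with $N_e$ bounded.

Thus, for each $e$, the operator $\widetilde A_x^+B_x$ is within $O(\tau_x)$ of the space of operators acting trivially on leg $e$. The orthogonal projections onto these spaces are normalized partial traces. They commute, and their product projects onto the scalars. It follows that $B_x=c_x\widetilde A_x+O(\tau_x)$, with $|c_x|$ bounded above and below.

For small $c$, this bounds the condition number of $B_x$. Take $z_x^\star:=(c_x\widetilde A_x-B_x)B_x^+$, so that $(I+z_x^\star)B_x=c_x\widetilde A_x$. ∎

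**Proposition D.2.** *There is a constant $R\le C$ such that, for every fixed $\eta\in(0,1/10]$, an accurate data set yields the following in polynomial time.*

1. *Two-site projectors $\widetilde h_e$ on a graph of degree at most $C$, with $\sum_e\|\widetilde h_e-h_e\|^2\le C$. The sum runs over all pairs, and absent terms count as zero.*
2. *A list containing a $2\kappa'$-injective network $\mathbf B$ such that $\mathbf B^{z^\star}$ is equivalent to $\mathbf A$ for some $z^\star$ in the set $\mathcal Z$ of (2.1).*

*The exponent of the running time depends on $\eta$.*

*Proof.* Add each estimated connected correlation to the product of the estimated one-site marginals. This estimates $\psi_{xy}$ with error at most $C(\epsilon_x+\epsilon_y+\epsilon_{xy})$.

Estimate ranks by counting eigenvalues above $\lambda/2$. Declare a pair to be an edge if its rank is smaller than the product of its one-site ranks. Let $\widetilde h_{xy}$ project onto the eigenvalues at most $\lambda/2$. By Lemma B.1(2), the declaration and the bond dimension are correct whenever the three errors are below a suitable constant. Perturbation of spectral projectors gives, on true edges,
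$$
\|\widetilde h_{xy}-h_{xy}\|\le C(\epsilon_x+\epsilon_y+\epsilon_{xy}).\tag{D.3}
$$

For (1), call an entry of the data set bad if its error exceeds that constant. By (C.2), at most $b\le C$ entries are bad. A site whose own entry is good has declared degree at most $\Delta+b$. Delete all edges at sites of larger declared degree. The remaining graph has bounded degree and differs from the true graph in at most $C$ edges. Sum the square of (D.3) over the other edges.

For (2), let $\eta_0$ be a sufficiently small constant multiple of $\eta$. At most $C/\eta_0^2$ entries have error above $\eta_0$. Enumerate all ways to overwrite at most this many entries by points of an $\eta_0$-net of their possible values. One choice makes every error at most $\eta_0$ and increases none of them. In particular, (C.2) still holds with the same constant.

This choice identifies the graph and bond dimensions exactly. Apply Lemma D.1 with $\nu=\eta_0/n$. Equations (C.2) and (D.3) give $\|z^\star\|_2\le C$ and $\|z^\star\|_\infty\le C\eta_0\le\eta$. ∎

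## E The Score near a Reference Network

Let $\mathbf B$ be injective, and let $\mathcal Z$ be as in (2.1), with $R\le C$ and $\eta\le1/10$. Assume that $\mathbf B^z$ has gap at least $\gamma$ for every $z\in\mathcal Z$. Write $\psi_z$ for its state, $\langle\cdot\rangle_z$ for expectation in that state, and $Q_z:=I-|\psi_z\rangle\langle\psi_z|$.

Fix an integer $m\ge1$ and put $\ell=2\Delta m$. The symbol $O(\xi)$ denotes a quantity of norm at most $Cq^m+C_m\eta$. The coefficient of $q^m$ does not depend on $m$, so we can choose $m$ first and $\eta$ afterward.

### E.1 Creation operators

The product $\mathrm{DL}_z^m$ has $\ell$ layers. In the $j$th layer applied, keep only the factors whose edge meets the ball of radius $j-1$ around $x$. Call the resulting operator $K_x^z$. It is supported within distance $\ell$ of $x$.

Let $w_x$ act at site $x$. In $\mathrm{DL}_z^mw_x\psi_z$, each omitted factor commutes through to $\psi_z$ and fixes it. Together with Lemma B.1(3), this gives
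$$
\mathrm{DL}_z^mw_x\psi_z=K_x^zw_x\psi_z,\qquad (K_x^z)^\dagger\psi_z=\psi_z,\qquad\|K_x^z-K_x^0\|\le C_m\eta .\tag{E.1}
$$

For a tuple $w$, put $\widehat w:=\sum_xw_x$ and define
$$
a^\dagger(w):=\sum_x(I-K_x^0)w_x,\qquad g_z(v,w):=\big\langle[a(v),a^\dagger(w)]\big\rangle_z ,
$$
where $a(w)$ is the adjoint of $a^\dagger(w)$. Write $g:=g_0$ and $g(w):=g(w,w)$. Since $a(w)\psi_0=0$, this agrees with (2.2). By (E.1) and Lemma B.2,
$$
0\le g(w)=\|(I-\mathrm{DL}_0^m)Q_0\widehat w\psi_0\|^2\le C\|w\|_2^2 .\tag{E.2}
$$

Identify forms with matrices in the basis of one-site matrix units, and let $a_i^\dagger$ be the creation operators of these basis elements. Call a matrix *banded* if it vanishes between sites at distance greater than $2\ell$. Every $g_z$ is banded. A banded matrix has at most $C_m$ nonzero entries per column, so Cauchy–Schwarz gives
$$
|N(v,w)|\le C_m\|N\|_{\mathrm F}\|v\|_\infty\|w\|_2\quad\text{for banded }N .\tag{E.3}
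$$

**Lemma E.1.** *Every $z\in\mathcal Z$ satisfies $\|g_z-g\|_{\mathrm F}\le C_m$. Moreover, let $z_t=z+tw$, $0\le t\le1$, be a segment in $\mathcal Z$. The phases of $\psi_t:=\psi_{z_t}$ can be chosen so that*
$$
\dot\psi_t=\big(a^\dagger(w)-g(z_t,w)\big)\psi_t+O(\xi).
$$

*Proof.* We first show that, for $y\in\mathcal Z$ and $\|v\|_2\le2R$,
$$
\|Q_y\widehat v\psi_y\|\le C,\qquad Q_ya^\dagger(v)\psi_y=Q_y\widehat v\psi_y+O(\xi),\qquad Q_ya(v)\psi_y=O(\xi).\tag{E.4}
$$
The first bound is Lemma B.2. Define $a_y^\dagger(v)$ using $K_x^y$ in place of $K_x^0$. Equations (E.1) and (B.1) give $a_y(v)\psi_y=0$ and
$$
\|a_y^\dagger(v)\psi_y-Q_y\widehat v\psi_y\|=\|\mathrm{DL}_y^mQ_y\widehat v\psi_y\|\le Cq^m .
$$
The difference $a^\dagger(v)-a_y^\dagger(v)$ is a local sum of range $\ell$ and size at most $C_m\eta$. Applying Lemma B.2 to it and to its adjoint proves (E.4).

*Motion along a segment.* Differentiating the unnormalized network state multiplies it by
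$$
X_t:=\sum_xw_x(I+z_{t,x})^{-1}.
$$
Choose the phases so that $\dot\psi_t\perp\psi_t$. With $Q=Q_{z_t}$, we then have $\dot\psi_t=QX_t\psi_t$. The one-site sum $X_t-\widehat w$ has size at most $C\eta$. Lemma B.2 and (E.4) imply
$$
\|\dot\psi_t\|\le C,\qquad\dot\psi_t=Qa^\dagger(w)\psi_t+O(\xi).\tag{E.5}
$$
For any fixed operator $X$,
$$
\frac{d}{dt}\langle X\rangle_{z_t}=\langle\dot\psi_t,QX\psi_t\rangle+\langle QX^\dagger\psi_t,\dot\psi_t\rangle .\tag{E.6}
$$

*Stability of the commutator.* Let $c$ be banded with $\|c\|_{\mathrm F}\le1$. Then $X=\sum_{i,j}c_{ij}[a_i,a_j^\dagger]$ is a local sum of range $3\ell$ and size at most $C_m$. By Lemma B.2, the derivative (E.6) is bounded by $C_m$. Integrating from $0$ to $z$ and maximizing over $c$ proves $\|g_z-g\|_{\mathrm F}\le C_m$.

*The mean of a creation operator.* Fix $y\in\mathcal Z$. Apply (E.6) along the segment $ty$, with $X=a^\dagger(w)$. Writing $\psi=\psi_{ty}$ and using (E.4) and (E.5), we obtain
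$$
\frac{d}{dt}\langle a^\dagger(w)\rangle_{ty}=\langle Qa^\dagger(y)\psi,Qa^\dagger(w)\psi\rangle+O(\xi).
$$
The scalar parts cancel in a commutator, so
$$
g_{ty}(y,w)=\langle Qa^\dagger(y)\psi,Qa^\dagger(w)\psi\rangle-\langle Qa(w)\psi,Qa(y)\psi\rangle .
$$
The last term is $O(\xi)$ by (E.4). Also $|g_{ty}(y,w)-g(y,w)|\le C_m\eta$, by (E.3) and the Frobenius bound just proved. The derivative therefore equals $g(y,w)+O(\xi)$. Since $\langle a^\dagger(w)\rangle_0=0$, integration gives
$$
\langle a^\dagger(w)\rangle_y=g(y,w)+O(\xi).
$$
Take $y=z_t$ and substitute into (E.5). ∎

### E.2 Compression of the score

**Theorem E.2.** *Under the assumptions of this appendix, let $\sigma\succeq0$ have trace at most one, and define $f$ and $\Gamma$ by (2.2). For all $z,z'\in\mathcal Z$,*
$$
\big|e^{g(z')/2}f(z')-e^{g(z)/2}f(z)\big|\le C\sqrt{\Gamma(z'-z)}+Cq^m+C_m\eta .
$$
*Moreover, $\operatorname{tr}\Gamma\le C_m\operatorname{tr}(\sigma H^0)$, where $H^0$ is the parent Hamiltonian of $\mathbf B$.*

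*Proof.* Put $w=z'-z$, choose $\psi_t$ as in Lemma E.1, and set
$$
u_t:=\exp\Big(\tfrac12g(z)+\int_0^tg(z_s,w)\,ds\Big)\sigma^{1/2}\psi_t .
$$
The real part of the exponent is $g(z_t)/2$, so $\|u_t\|=e^{g(z_t)/2}f(z_t)$. By (E.2), the exponential factor is bounded independently of $m$. Lemma E.1 gives
$$
\|\dot u_t\|\le C\|\sigma^{1/2}a^\dagger(w)\psi_t\|+O(\xi).
$$
The first norm is at most $\|\sigma^{1/2}a^\dagger(w)\|_{\mathrm F}=\sqrt{\Gamma(w)}$. Integrating proves the first claim.

For the second, summing over matrix units gives
$$
\sum_ia_i^\dagger a_i=d\sum_x(I-K_x^0)(I-K_x^0)^\dagger .
$$
Telescoping the product of projectors shows that $\|(I-K_x^0)^\dagger v\|\le\sum_e\|h_e^0v\|$, with one summand for each factor of $K_x^0$. Each $K_x^0$ has at most $C_m$ factors, and each edge occurs at most $C_m$ times in total. Thus $\sum_ia_i^\dagger a_i\preceq C_mH^0$. ∎

## F Proper Agnostic Learning

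### F.1 An energy filter

Let $\widetilde h_e$ be two-site projectors on a graph of degree at most $C$, with sum $\widetilde H$. Split the edges into matchings $E_1,\dots,E_J$, where $J\le C$. For $p\in(0,1/2]$, put
$$
M_j:=\prod_{e\in E_j}(I-p\widetilde h_e),\qquad M:=M_J\cdots M_1 .
$$
Each factor is a Kraus operator of a two-site measurement. Thus $M\rho M^\dagger$ is the unnormalized state left when $J$ layers of such measurements all accept.

**Lemma F.1.** *Every unit vector $v$ satisfies*
$$
\|(I-M^\dagger)v\|^2\le Cp\,\langle v|\widetilde H|v\rangle,\qquad\langle Mv|\widetilde H|Mv\rangle\le C/p .
$$

*Proof.* Let $N_j:=\sum_{e\in E_j}\widetilde h_e$, so that $M_j=(1-p)^{N_j}$. Then $(I-M_j)^2\preceq pN_j$ and $M_jN_jM_j\preceq I/p$. The first claim follows from $\|(I-M^\dagger)v\|\le\sum_j\|(I-M_j)v\|$.

For $e\notin E_j$, write $M_j=M'M''$, where $M'$ contains the at most two factors meeting $e$. For any vector $u$,
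$$
\widetilde h_eM_ju=M''\widetilde h_eu-\widetilde h_e(M'^{-1}-I)M_ju .
$$
The operator $(M'^{-1}-I)^2$ is at most nine times the sum of the projectors occurring in $M'$. Let $\mathcal E_j$ be the energy of $M_j\cdots M_1v$ on the first $j$ matchings. Summing squared norms over the earlier edges, and using $M_jN_jM_j\preceq I/p$, gives $\mathcal E_j\le2\mathcal E_{j-1}+C/p$. Induction proves the second claim. ∎

### F.2 Proof of Theorem 2.3

If the optimum is at most $\varepsilon$, any accepted candidate suffices. Otherwise, fix a comparator $\psi(\mathbf A)$ with score within $\varepsilon/4$ of the optimum. Its score exceeds $\varepsilon/2$, so Appendices C and D apply.

We follow the branch of Algorithm 1 that uses an accurate data set and the reference $\mathbf B$ of Proposition D.2. Other branches are abandoned if a construction is undefined or exceeds the size bounds below. The records of step 2 are fresh, so the estimates for this one branch need no union bound over the others.

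**The search domain is gapped.** Take $\eta\le r/4$. For $z\in\mathcal Z$, the network $\mathbf B^z$ is equivalent to $\mathbf A^y$, where
$$
y_x=(z_x-z_x^\star)(I+z_x^\star)^{-1},\qquad\|y\|_\infty\le4\eta\le r .
$$
Thus every $\mathbf B^z$ is accepted by $\mathsf T$, and Appendix E applies. Every $\mathbf B^z$ is also $\kappa'$-injective.

**Filtering.** Build $M$ from the projectors of Proposition D.2(1), and put $\sigma=M\rho M^\dagger$. This filter depends on the data set but not on its corrections. Lemma B.1(3) gives
$$
\sum_e\|\widetilde h_e-h_e^z\|^2\le C\quad\text{for all }z\in\mathcal Z .
$$
Since $h_e^z\psi_z=0$, it follows that $\langle\widetilde H\rangle_z=\sum_e\|(\widetilde h_e-h_e^z)\psi_z\|^2\le C$. The same bound at $z=0$ gives $H^0\preceq2\widetilde H+CI$.

Now $f(z)=\|\rho^{1/2}M^\dagger\psi_z\|$. By Lemma F.1, a sufficiently small constant $p$ ensures
$$
\big|f(z)-\|\rho^{1/2}\psi_z\|\big|\le\varepsilon/32\quad(z\in\mathcal Z),\qquad\operatorname{tr}(\sigma H^0)\le C .\tag{F.1}
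$$
In particular, $\operatorname{tr}\Gamma\le C_m$.

**Estimating $\Gamma$.** Each entry of $\Gamma$ is the expectation under $\sigma$ of a bounded operator on at most $C_m$ sites. One filtered copy gives an unbiased estimator bounded by $C_m$, with value zero if the filter rejects. Averaging over $T$ copies and taking the Hermitian part gives
$$
\mathbb E\|\widehat\Gamma-\Gamma\|_{\mathrm F}^2\le C_mn^2/T .
$$
For any fixed $\theta>0$, therefore, $O(n^2)$ copies give $\|\widehat\Gamma-\Gamma\|\le\theta$ with probability at least $0.9$.

Let $W$ be the span of the eigenvectors of $\widehat\Gamma$ with eigenvalue above $2\theta$, and let $\Pi_W$ project onto it. Then $\dim W\le\operatorname{tr}\Gamma/\theta\le C_m/\theta$. On $W^\perp$ we have $\Gamma(w)\le3\theta\|w\|_2^2$. Hence, for $\|w\|_2\le2R$,
$$
\sqrt{\Gamma(w)}\le C_m\|\Pi_Ww\|_2+C\sqrt\theta .
$$

**Estimating $g$.** Consider the unbiased estimators of the commutators $[a_i,a_j^\dagger]$ in the band. Their real and imaginary parts form a $C_m$-local statistic with $O(n)$ coordinates. Its mean under the comparator is $g_{z^\star}$.

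Apply (C.1) and Lemma C.3 to the unfiltered records. With probability at least $0.9$, one of the resulting $O(1)$ matrices is within Frobenius distance $C_m$ of $g_{z^\star}$. By Lemma E.1, it is also within $C_m$ of $g$.

Project each matrix onto the convex cone of banded positive semidefinite matrices, to additive error one. This is a semidefinite program, and the cone contains $g$. One output $\widehat g$ therefore satisfies $\|\widehat g-g\|_{\mathrm F}\le C_m$. By (E.3),
$$
|\widehat g(z)-g(z)|\le C_m\eta\quad\text{for all }z\in\mathcal Z .
$$

**Convex search.** Let $c$ range over an $\eta$-net of the radius-$R$ ball in $W$. Let $b$ range over an $\eta$-net of an interval $[0,C_m]$ containing $\widehat g(z^\star)$. For each pair, solve
$$
\min_{z\in\mathcal Z}\ \max\big\{\|\Pi_Wz-c\|_2,\ \widehat g(z)-b\big\}\tag{F.2}
$$
to additive error $\eta$. The number of programs is independent of $n$, and the ellipsoid method solves each in polynomial time.

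For some pair, $\|\Pi_Wz^\star-c\|_2\le\eta$ and $|\widehat g(z^\star)-b|\le\eta$. The corresponding solution $z'$ has value at most $2\eta$. Thus
$$
\|\Pi_W(z'-z^\star)\|_2\le3\eta,\qquad g(z')\le g(z^\star)+C_m\eta .
$$
Apply Theorem E.2 and divide by $e^{g(z')/2}\ge1$. Since $f\le1$, we obtain
$$
f(z')\ge f(z^\star)-C\sqrt\theta-Cq^m-C_m\eta .
$$
Choose $\theta$ and $m$, and then $\eta$, so that the total loss is at most $\varepsilon/16$. By (F.1), the square root of the score decreases by at most $\varepsilon/8$. The score of $\psi_{z'}$ is therefore within $\varepsilon/2$ of the optimum.

This branch succeeds with probability at least $0.6$. After $O(\log(1/\delta))$ repetitions, such a candidate is present except with probability $\delta/2$.

**Selection.** Every retained candidate $\phi$ has gap at least $\gamma$. Measure its parent terms layer by layer for $m'$ rounds, and accept if every outcome is zero. By (B.1), a suitable constant $m'$ gives an acceptance operator $T_\phi$ with
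$$
|\phi\rangle\langle\phi|\preceq T_\phi\preceq|\phi\rangle\langle\phi|+(\varepsilon/8)I .
$$

We use quantum threshold search [BO21]. Given $N$ operators $0\preceq T_j\preceq I$, a threshold $t$, and an accuracy $\zeta$, it either finds $j$ with $\operatorname{tr}(T_j\rho)>t-\zeta$ or reports that all these expectations are at most $t$. It is correct with probability at least $1-\beta$ and uses
$$
O\big(\zeta^{-2}(\log^2N+\log(1/\beta))\log(1/\beta)\big)
$$
copies. It runs the given tests coherently, counts acceptances, and uncomputes. Its time is thus polynomial in $N$, the number of copies, and the cost of the tests.

Take $\zeta=\varepsilon/8$ and $\beta=\varepsilon\delta/20$. Try the nonnegative thresholds $1,1-\zeta,1-2\zeta,\dots$ on fresh copies. Return the first candidate found, or $\mathbf A_0$ if none is found. Except with probability $\delta/2$, its score is within $3\varepsilon/8$ of the best in the list. The total loss is below $\varepsilon$.

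Each repetition uses $O(n^2)$ copies, because all corrections of a data set share the same records. It produces $n^{O(1)}$ candidates in polynomial time. Adding the cost of selection gives the stated bounds. ∎

## G Gap Tests

**Lemma G.1.** *For an injective network, if every $\|z_x\|\le r\le1/2$, then every nonempty $E'\subseteq E$ satisfies*
$$
\sqrt{\operatorname{gap}(H_{E'}^z)}\ge\sqrt{\operatorname{gap}(H_{E'})}-4r\sqrt{|E'|}.
$$

*Proof.* The square root of the gap is the smallest nonzero singular value of the map $v\mapsto(h_ev)_{e\in E'}$. By Lemma B.1(3), deformation changes this map by at most $4r\sqrt{|E'|}$ and preserves its rank. Apply Weyl's inequality. ∎

If all tensors are isometries, the parent terms commute, and every $H_{E'}$ has gap at least one. Such networks supply $\mathbf A_0$ in the proofs below.

### G.1 Proof of Theorem 2.1

Put $\ell_0=\lceil72k/\gamma\rceil$. The test accepts if the graph is $\Lambda$, all bond dimensions equal $D$, and every box with sides at most $\ell_0$ that contains an edge has gap at least $3\gamma/4$. This requires $O(n)$ diagonalizations of constant size. By Lemma G.1, $\mathsf{PEPS}_D(\kappa,\gamma)\subseteq\mathcal C(\mathsf T,\kappa,r)$ for some $r=r(k,\gamma)>0$.

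We show that an accepted network has gap at least $\gamma/2$ on every box $\Lambda'$. We may assume $L>\ell_0$. In each direction, choose a uniform $s\in\mathbb Z_L$. Delete the edges from coordinate $s+j\ell_0$ to the next coordinate, modulo $L$, for $0\le j<\lceil L/\ell_0\rceil$. Each edge is deleted with probability at most $\beta:=2/\ell_0$.

The remaining components of $\Lambda'$ are disjoint boxes with sides at most $\ell_0$. Their total Hamiltonian $H'$ satisfies
$$
(H')^2\succeq\tfrac34\gamma H',\qquad\mathbb EH'\succeq(1-\beta)H_{\Lambda'} .
$$
Let $p_e$ and $p_{ef}$ be the probabilities that the indicated edges survive. Then
$$
H_{\Lambda'}^2-\mathbb E(H')^2=\sum_e(1-p_e)h_e+\sum_{\{e,f\}}(1-p_{ef})(h_eh_f+h_fh_e).
$$
Disjoint pairs contribute positive semidefinite operators. For adjacent pairs, $h_eh_f+h_fh_e\succeq-(h_e+h_f)$ and $1-p_{ef}\le2\beta$. Each edge is adjacent to at most $4k$ others. Therefore
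$$
H_{\Lambda'}^2\succeq\big(\tfrac34\gamma-\beta-8k\beta\big)H_{\Lambda'}\succeq\tfrac12\gamma H_{\Lambda'} .
$$
In particular, $\mathsf T$ is a $(\gamma/2)$-gap test. Apply Theorem 2.3. ∎

### G.2 Proof of Corollary 2.4

For (1), accept if the preceding test passes under some isomorphism of the graph onto $\Lambda$. For fixed $k$, there are $O(n)$ such isomorphisms, and they can be listed in polynomial time because the degree is bounded [Luk82].

For (2), accept if all $D_e\le D$ and $\operatorname{gap}(h_e+h_f)\ge1-1/(4\Delta)$ for every adjacent pair of edges. This condition gives
$$
h_eh_f+h_fh_e\succeq-\frac{h_e+h_f}{4\Delta}.
$$
Each edge is adjacent to at most $2\Delta$ others, so $H^2\succeq H/2$. Thus the test is a $(1/2)$-gap test.

Put $r=1-\kappa=1/(100\Delta)$. After rescaling, polar decomposition writes each $\kappa$-injective tensor as $(I+y_x)U_x$, with $U_x$ an isometry and $\|y_x\|\le r$. Apply Lemma G.1 twice. Every further deformation of size at most $r$ satisfies
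$$
\operatorname{gap}(h_e^z+h_f^z)\ge(1-8\sqrt2\,r)^2\ge1-\frac1{4\Delta}.
$$
The whole class therefore lies in $\mathcal C(\mathsf T,\kappa,r)$. Apply Theorem 2.3, with an isometric path of bond dimension two as $\mathbf A_0$. ∎
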